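# Pre-Trained Sliced-Wasserstein Flows: Mode Collapse and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein flow moves $N$ training particles towards a target distribution, and its recorded steps define a transport map that can be applied to new inputs. We show that, when the projection directions are redrawn at each iteration, more particles cannot make this map accurate uniformly in the number of iterations and the noise level. With exact empirical distribution functions and no added noise, the map collapses: almost all outputs approach a single moving point. This holds for every dataset of more than $N$ distinct points, in every dimension $d\ge2$. With linearly interpolated quantiles, we study a Gaussian example in which the training particles are exact independent samples of the target at every iteration. We compute its limiting Lyapunov exponents and prove that, for all large $N$, the map collapses if and only if $d\le5$. In every dimension, its expected total variation error after $k$ iterations is at least $1-C/\sqrt k-o(1)$ as $N\to\infty$.

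## 1. Introduction

The sliced-Wasserstein flow (SWF) of Liutkus et al. (2019) is a nonparametric generative model. At each iteration, it projects a cloud of particles on random directions and moves the projections towards the quantiles of the data. The composition of these steps is an estimated transport map, which can be stored and replayed on new inputs.

Liutkus et al. report that replay works in dimension two and fails in dimension $48$, and they suggest more training particles as a remedy. Their error bound concerns infinitely many particles, a finite horizon, and a regularization parameter that grows with the horizon. It is natural to ask whether the learned map has a guarantee free of these restrictions.

Later theory mostly concerns the training dynamics. For a standard Gaussian target, convergence is known for iterative distribution transfer (Pitié et al., 2007; Bonnotte, 2013), and rates are known for the continuous flow (Cozzi & Santambrogio, 2024) and for slice matching from a Gaussian source (Thurin et al., 2026). On the negative side, the loss has spurious critical points (Vauthier et al., 2025), which can be smooth and stable (Choi & Seo, 2026). In those examples, training itself fails.

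The closest work on generalization is by Dai & Seljak (2021) and Draxler et al. (2023). They show experimentally that directions *optimized on the sample* find spurious structure in Gaussian data, and the latter point to random directions as the safeguard.

In this study, we prove that random directions lead to a failure of their own. First, with exact empirical distribution functions, the generated law collapses to a point for every dataset of more than $N$ distinct points. Second, linear interpolation does not remove the problem. In an example with perfect training, the map still collapses in dimensions two to five, and this range is sharp. In every dimension, it contracts volumes of dimension at least $d/3$ exponentially fast. To our knowledge, these are the first collapse results for the map learned by a sliced transport scheme.

The mechanism is synchronization by noise. A dimension-dependent sign of the Lyapunov exponent is classical for isotropic Brownian flows (Le Jan, 1985; Baxendale & Harris, 1986). Deducing global synchronization from local stability and accessibility is also a standard strategy (Flandoli et al., 2017; Newman, 2018). Those results do not apply directly here, because our maps are not smooth and are all fitted to the same evolving cloud. Controlling the dependence between this cloud and a replayed point is the main part of the proof.

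## 2. Technical Background

### 2.1. The particle scheme and the learned map

Throughout, $d\ge2$ and the source is the standard Gaussian measure $\gamma$ on $\mathbb R^d$. The training particles start from $X_0\sim\gamma^{\otimes N}$. At iteration $k$, we draw $N_\theta$ new independent uniform directions $\theta_n\in\mathbb S^{d-1}$ and set
$$
S_k(x)=x+\frac h{N_\theta}\sum_{n=1}^{N_\theta}\bigl(T_{k,\theta_n}(\langle\theta_n,x\rangle)-\langle\theta_n,x\rangle\bigr)\theta_n,\qquad X^i_{k+1}=S_k(X_k^i)+\sqrt{2\lambda h}\,Z^i_{k+1}.
$$
Here the $Z^i_k$ are independent standard Gaussian vectors. The map $T_{k,\theta}$ is the cumulative distribution function (CDF) of the projected particles, followed by the quantile function of the projected target $\nu$. Redrawing the directions is the variant used in the supplement of Liutkus et al. Their Algorithm 1 keeps the directions fixed.

A replayed particle starts from $\gamma$ and follows the same update with its own noise, without affecting the maps $S_k$. We write $\mu_k$ for its law given the training run. Unless stated otherwise, $\lambda=0$, as in their image experiments. Then
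$$
\mu_k=(\Phi_k)_\#\gamma,\qquad \Phi_k=S_{k-1}\circ\dots\circ S_0 .
$$

### 2.2. Errors and collapse

We measure errors by $\mathcal{SW}_2^2(\mu,\nu)=\int\mathcal W_2^2(\theta^*_\#\mu,\theta^*_\#\nu)\,d\theta$, where $\theta^*=\langle\theta,\cdot\rangle$, and by $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. We say that the learned map *collapses* if
$$
\iint\min\{1,\|\Phi_k(x)-\Phi_k(x')\|\}\,\gamma(dx)\gamma(dx')\longrightarrow0\qquad(k\to\infty).
$$

## 3. Long-Time Behavior of the Learned Map

### 3.1. Exact empirical distribution functions

Let $\nu$ be uniform on $P$ distinct points. With exact empirical CDFs,
$$
T_{k,\theta}(u)=F^{-1}_{\theta^*_\#\nu}(r/N),\qquad r=\#\{i:\langle\theta,X_k^i\rangle\le u\},\tag{1}
$$
where the quantile at level zero is the smallest projected data point.

**Theorem 1.** *Use (1), with any $d\ge2$, $1\le N<P$, $N_\theta\ge1$ and $h\in(0,1]$. For all $x,x'\in\mathbb R^d$, almost surely $\|\Phi_k(x)-\Phi_k(x')\|\to0$. In particular, the learned map collapses almost surely.*

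All proofs are in the supplementary document. The key fact here is that (1) has derivative zero almost everywhere. Its jumps keep the training particles apart, but rarely fall between two nearby replayed points.

### 3.2. Interpolated quantiles and Lyapunov exponents

In practice, the jumps are removed by linear interpolation. We consider the finest quantile grid, mini-batch estimates of the target, and a problem whose correct answer is the identity map.

**H1.** *The target is $\nu=\gamma$, and $h=N_\theta=1$. Each iteration uses a new mini-batch of $N$ independent samples of $\nu$. Let $t_1<\dots<t_N$ and $q_1<\dots<q_N$ be the sorted projections of the particles and of the mini-batch. The map $T_{k,\theta}$ sends $t_i$ to $q_i$, is affine between consecutive $t_i$, and is constant on $(-\infty,t_1]$ and on $[t_N,\infty)$.*

A replayed point is more likely to fall in a long gap between the $t_i$, and that gap is mapped to a gap of typical length. This suggests that the slope it sees is $a=\xi_0/(\xi_1+\xi_2)$, with independent standard exponential variables $\xi_i$. Accordingly, for $1\le j<d$, define
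$$
\Lambda(\beta)=\tfrac12\mathbb E\log(1-\beta+\beta a^2),\qquad \chi_{d,j}=\mathbb E\Lambda(\beta),\quad\beta\sim\mathrm{Beta}\bigl(\tfrac j2,\tfrac{d-j}2\bigr).
$$
The next theorem confirms this prediction uniformly in time.

**Theorem 2.** *Under H1, $X_k\sim\gamma^{\otimes N}$ for every $k$. Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,d}$ be the singular values of $D\Phi_k(x)$ at an independent point $x\sim\gamma$. There are $C$ and $\varepsilon_N\to0$, depending only on $d$, such that for all large $N$, all $k\ge1$ and all $1\le j<d$,*
$$
\mathbb E\Bigl|\frac1k\log(\sigma_{k,1}\cdots\sigma_{k,j})-\chi_{d,j}\Bigr|\le\frac C{\sqrt k}+\varepsilon_N .
$$
*Moreover, $\chi_{d,j}<0$ whenever $j\ge d/3$. The top exponent $\chi_{d,1}$ is negative for $d\le5$ and positive for $d\ge6$.*

The first values are as follows.

| $d$ | $\chi_{d,1}$ | approximate value |
|---|---|---|
| 2 | $1/2-\log2$ | $-0.1931$ |
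| 3 | $(2\pi+14\log2-17)/15$ | $-0.0675$ |
| 4 | $2/3-\log2$ | $-0.0265$ |
| 5 | $(3\pi+36\log2-104/3)/35$ | $-0.0082$ |
| 6 | $25/36-\log2$ | $+0.0013$ |

The proof has two ingredients. For a typical cloud, the projected gaps have Poisson statistics simultaneously around all points that are not too close to a particle or too far from the origin. A Lyapunov function then shows that a replayed point spends little time elsewhere.

### 3.3. The critical dimension and lower bounds

The sign of the top exponent decides the global behavior.

**Theorem 3.** *Assume H1 and $N\ge N_0(d)$.*

1. *If $2\le d\le5$, then for all $x,x'$, almost surely $\|\Phi_k(x)-\Phi_k(x')\|\to0$ exponentially fast. The learned map collapses almost surely.*
2. *If $d\ge6$, there are $\delta,f>0$ such that, for all $x\ne x'$, the set $\{k:\|\Phi_k(x)-\Phi_k(x')\|>\delta\}$ almost surely has lower density at least $f$. The probability of collapse is zero.*

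**Corollary 1.** *In the setting of Theorem 1 or Theorem 3(1), let $v_\nu=\operatorname{tr}\operatorname{Cov}(\nu)/d$. Then*
$$
\liminf_{k\to\infty}\mathcal{SW}_2^2(\mu_k,\nu)\ge v_\nu\quad\text{a.s.},\qquad \liminf_{\lambda\downarrow0}\ \sup_k\ \mathbb E\,\mathcal{SW}_2^2(\mu_k^\lambda,\nu)\ge v_\nu,
$$
*where $\mu_k^\lambda$ is the generated law at noise level $\lambda$. Under H1, in every dimension, for all large $N$ and all $k\ge1$,*
$$
\mathbb E\|\mu_k-\nu\|_{\rm TV}\ge1-C(k^{-1/2}+\varepsilon_N).
$$

The value $v_\nu$ is the error of the best constant generator. Hence no error bound for the replayed flow can vanish as $N\to\infty$ uniformly in $k$ and $\lambda$. In contrast, under H1 and for fixed $k$, the Glivenko–Cantelli theorem gives $\Phi_k(x)\to x$ in probability as $N\to\infty$. For $d\le5$, the two limits therefore do not commute.

## 4. Conclusion and Future Directions

We showed that an SWF can fit its training particles perfectly while its learned map sends almost all inputs near one point. This is consistent with the finite-horizon theorem of Liutkus et al., and it limits how far that theorem can be extended.

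The total variation failure appears after a number of iterations independent of $N$. For complete collapse, our proofs give no useful time bound, and we do not claim that it explains their experiment in dimension $48$. Natural next questions are (i) the collapse time, (ii) interpolation with other targets or coarser grids, and (iii) the noise level or step-size decay needed to prevent collapse.

---

# Supplementary Document

## S1. Preliminaries

A *cloud* is an $N$-tuple of distinct points. A *state* is a triple $(X,x,x')$, where $X$ is a cloud and neither $x$ nor $x'$ is a particle. We write $x_k=\Phi_k(x)$, $x_k'=\Phi_k(x')$ and $r_k=\operatorname{dist}(x_k,X_k)$.

For a unit vector $e$ and uniform $\theta$, put $c=\langle\theta,e\rangle$ and $s=\sqrt{1-c^2}$. We use
$$
\mathbb P(|c|\le t)+\mathbb P(s\le t)\le Ct,\qquad \mathbb P(c\in I)\le C|I|^{1/2}\quad\text{for intervals }I.
$$
In particular, the maximum of $\log(1/s)$ over $n$ vectors has $L^2$ norm $O(1+\log n)$.

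The hyperplanes through the particles orthogonal to the current directions are called *walls*. Each $S_k$ is affine between walls. Two trajectories *merge* if their distance tends to zero and a wall meets $[x_k,x'_k]$ only finitely often. Let $H(X,x,x')$ be the probability of merging.

**Lemma S1.**

*(a) Put $\Delta_k=D\Phi_k(x)(x'-x)$. For every $\eta>0$, the probability that a wall ever meets $[x_k,x_k']$ is at most*
$$
\eta+\mathbb P\Bigl(CNN_\theta\sum_k\|\Delta_k\|/r_k>\eta\Bigr).
$$

*(b) Suppose that $H$ has a positive lower bound near each point of a compact set of states. Almost surely, if that set is visited infinitely often, the trajectories merge.*

*Proof.* Until a wall meets the segment, $x'_k=x_k+\Delta_k$. Given the past, a wall meets $[x_k,x_k+\Delta_k]$ with probability at most $CNN_\theta\|\Delta_k\|/r_k$. Summing until these bounds exceed $\eta$ in total gives (a). By Lévy's zero-one law, $H(X_k,x_k,x'_k)$ converges to the indicator of merging, which gives (b). ∎

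## S2. Proof of Theorem 1

We proceed in three steps. Constants in this section may depend on all the parameters.

**(1) Tightness.** Write $S_k(x)=M_kx+O(1)$, where $M_k=I-\frac h{N_\theta}\sum_n\theta_n\theta_n^\top$. Since $0\preceq M_k\preceq I$,
$$
\mathbb E\|M_kw\|^2\le(1-h/d)\|w\|^2.\tag{S1}
$$
This is the randomized Kaczmarz estimate (Strohmer & Vershynin, 2009). It implies that all trajectories are bounded in $L^2$.

Let $w=x-X^i\ne0$, where $x$ is a replayed point or another particle, and let $w^+$ be its next value. Define $c_n,s_n$ using $\theta_n$ and $e=w/\|w\|$. Then
$$
\langle w^+,e\rangle\ge\frac{\|w\|}{N_\theta}\sum_ns_n^2+\frac h{N_\theta}\sum_nc_n\bigl(T_{\theta_n}(\langle\theta_n,x\rangle)-T_{\theta_n}(\langle\theta_n,X^i\rangle)\bigr).
$$
All summands are nonnegative by monotonicity. If $c_1<0$, the rank of $x$ in (1) is smaller than that of $X^i$. Since $P>N$, their quantiles then differ by at least the smallest gap of the projected data, which is almost surely positive.

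Hence there is $\eta>0$, independent of the state, with $\mathbb P(\|w^+\|\ge\eta)\ge1/3$. On the complement, use $\|w^+\|\ge\|w\|s_1^2/N_\theta$ and Cauchy–Schwarz. For small $p\in(0,1)$ we obtain
$$
\mathbb E\|w^+\|^{-p}\le0.9\,\|w\|^{-p}+\eta^{-p}.\tag{S2}
$$
Thus the laws of $(X_k,x_k,x_k')$ are tight in the space of states. Almost surely, some member of a fixed compact exhaustion is visited infinitely often.

**(2) Local stability.** By (S1), (S2) and Cauchy–Schwarz,
$$
\mathbb E\sum_k(\|\Delta_k\|/r_k)^{p/2}\le C\|x'-x\|^{p/2},
$$
locally uniformly in $(X,x)$. Also $\Delta_k\to0$ almost surely. By Lemma S1(a), $H\to1$ as $x'\to x$, locally uniformly.

**(3) Accessibility.** Fix a state. Choose a small open spherical cap $\mathcal C$ on which the data and the particles each have a constant strict order, and label the particles in that order. There are distinct data points $z_0,\dots,z_N$ and $g_0>0$ such that, on $\mathcal C$, the quantile at level $r/N$ is $\langle\theta,z_r\rangle$ and $\langle\theta,z_{r+1}-z_r\rangle\ge g_0$.

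Consider auxiliary dynamics in which all $N_\theta$ directions of a step equal one uniform sample $\theta$ from $\mathcal C$. A point $y$ of rank $r$ moves by
$$
y-z_r\longmapsto(I-h\theta\theta^\top)(y-z_r).\tag{S3}
$$
As long as no rank increases, each rank changes at most $N$ times. All points then stay in a ball of radius $R_1$ that does not depend on the size of $\mathcal C$.

If a particle lies above $y$ in direction $\theta$, it lies at least $hg_0$ above $y$ after the step. Shrink the cap so that $2R_1\operatorname{diam}\mathcal C<hg_0$. The particle is then still above $y$ in the next direction. By induction, particles keep their ranks, and the ranks of $x_k,x'_k$ never increase.

Suppose that the rank of $x_k$ settles at $r\ge1$. Then $w_k=x_k-X_k^r\ne0$ eventually satisfies
$$
w_{k+1}=(I-h\theta_k\theta_k^\top)w_k,\qquad\langle\theta_k,w_k\rangle\ge0 .
$$
For any $w\ne0$, some finite sequence in $\mathcal C$ violates this inequality. Indeed, repeating a direction $\theta$ not parallel to $w$ brings $w$ close to a nonzero vector orthogonal to $\theta$. A suitable nearby direction then has negative inner product with it. By continuity and compactness of the sphere, a violation occurs within a bounded number of steps with probability bounded below. It therefore occurs almost surely.

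Both replayed points thus end at rank zero. By (S3), the state converges almost surely to $((z_1,\dots,z_N),z_0,z_0)$, and by step (2), $H\ge1/2$ near this limit.

Fix a realization without ties that reaches this neighborhood. A step is continuous in the state and in the directions wherever there are no ties. So the original dynamics also reach the neighborhood, with probability bounded below for initial states near the chosen one. Lemma S1(b) finishes the proof. ∎

## S3. Proof of Theorem 2

From now on, H1 holds. Asymptotic notation refers to $N\to\infty$ with $d$ fixed. We drop the iteration index when discussing one step.

### S3.1. The training chain and the exponents

**Lemma S2.** *The measure $\gamma^{\otimes N}$ is invariant and ergodic for $(X_k)$. For $X_0$ in a bounded set of clouds, the laws of $X_d$ are uniformly absolutely continuous with respect to it.*

*Proof.* Given $\theta$, a step resamples the $N$ coordinates along $\theta$ from their Gaussian law, conditioned on their order. This is a Gibbs update, which proves invariance.

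The transition operator is therefore an average of orthogonal projections, and an invariant function is fixed by almost all of them. Near any cloud, choose $d$ linearly independent such directions without ties. The function is invariant under small displacements of each particle along each of them, so it is locally constant almost everywhere. The space of clouds is connected for $d\ge2$, which proves ergodicity.

Each kernel is at most $N!$ times the kernel without conditioning on the order. Given the directions, $d$ unconditioned steps produce independent particles with laws $\mathcal N(AX_0^i,I-AA^\top)$. Here $A$ is the product of the projections onto the hyperplanes $\theta^\perp$. Since $\|A\|<1$ almost surely, the last claim follows. ∎

**Lemma S3.** *The numbers $\chi_{d,j}$ have the signs stated in Theorem 2.*

*Proof.* We have $\mathbb P(a>t)=(1+t)^{-2}$. With $c=\sqrt\beta$ and $s=\sqrt{1-\beta}$, integration by parts and partial fractions give
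$$
\Lambda(\beta)=\log s+\int_0^\infty\frac{c^2t\,dt}{(s^2+c^2t^2)(1+t)^2}=\log s+c^2(s^2-c^2)\log\frac sc-c^2+\pi sc^3 .
$$
The function $\Lambda$ is concave by its definition, $\Lambda(0)=0$, and
$$
\Lambda(\tfrac13)=\tfrac12\log\tfrac23+\tfrac1{18}\log2-\tfrac13+\tfrac{\pi\sqrt2}9<-0.003 .
$$
By Jensen's inequality, $\chi_{d,j}\le\Lambda(j/d)<0$ for $j\ge d/3$.

Write $\psi=\Gamma'/\Gamma$. Beta integrals give
$$
d(d+2)\chi_{d,1}=\tfrac{d-4}2\bigl[\psi(\tfrac{d-1}2)-\psi(\tfrac32)\bigr]+\frac{4\sqrt\pi\,\Gamma(\frac d2)}{\Gamma(\frac{d-1}2)}-d-\tfrac{d(d+2)}2\bigl[\psi(\tfrac d2)-\psi(\tfrac{d-1}2)\bigr],
$$
which yields the table in Section 3.2.

By concavity, $\Lambda$ changes sign once, from positive to negative, at some $\beta_0\in(0,1)$. Passing from $d$ to $d+1$ multiplies the density of $\beta$ by a constant times $\sqrt{1-\beta}$. Since $\Lambda(\beta)\sqrt{1-\beta}\ge\Lambda(\beta)\sqrt{1-\beta_0}$, positivity propagates from $d=6$ to all larger $d$. ∎

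### S3.2. Regular samples and good clouds

Let $\varphi$ be the standard normal density on $\mathbb R$, and set
$$
\ell=\log N,\quad R=\sqrt{2\ell},\quad n(u)=N\varphi(u),\quad n_*=\ell^{100d},
$$
$$
m(x)=\max\{n(\|x\|),n_*\},\qquad D_i=m(x)\|x-X^i\| .
$$
Write $u=\langle\theta,x\rangle$. We call $\theta$ a *bulk* direction if $n(u)\ge n_*$, and an *edge* direction otherwise. In bulk directions, $n(u)\ge m(x)$.

Let $L\ge1$ be the Lipschitz constant of $S$. Under $\gamma^{\otimes N}$, the smallest gap between the $t_i$ is below $v$ with probability at most $N^2v$. Hence $\|\log L\|_{L^4}=O(\ell)$.

Let $\mathcal R$ be the event that both samples $(t_i)$ and $(q_i)$ have the following properties.

- Every interval with expected count $v$ contains $v\pm\ell^2(1+\sqrt v)$ points.
- Every point $t$ satisfies $t^2\le R^2+30\log\ell$.
- All gaps are at least $N^{-3}$. Gaps with an endpoint where $n\le n_*$ are at least $n_*^{-3}$.

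**Lemma S4.** *We have $\mathbb P(\mathcal R^c)=O(\ell^{-15})$. On $\mathcal R$, uniformly:*

*(a) if $n(u)\ge n_*/2$, then $n(T(u))=(1+o(1))n(u)$;*

*(b) if $n(u)\ge n_*$ and $\ell^5/n(u)\le|v-u|\le1/\ell$, then $T(v)-T(u)=(1+o(1))(v-u)$;*

*(c) $m(Sx)=(1+o(1))m(x)$;*

*(d) $\|Sx\|^2-\|x\|^2\le C\log\ell-R\,\mathbf 1\{|u|\ge R+1\}$.*

*Proof.* The first property of $\mathcal R$ follows from Bernstein's inequality on a grid of $N$ quantiles. Union bounds show that the other two fail with probabilities $O(\ell^{-15})$ and $O(N^{-1}+n_*^{-1})$.

For (a), take $u\ge0$. The number of $t_i$ above $u$ equals the number of $q_i$ above $T(u)$, and its expected value is at least $n_*/(CR)$. So the two Gaussian tail masses have ratio $1+o(1)$. On $[-1,\infty)$, $\log\varphi$ is a Lipschitz function of the logarithm of the tail mass, which gives (a).

For (b), compare the counts in the interval and in its image. By (a), $n=(1+o(1))n(u)$ on both.

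Finally, $\|Sx\|^2-\|x\|^2=T(u)^2-u^2$. If $n(u)\ge n_*/2$, then (a) gives (c) and (d). Otherwise, monotonicity of $T$ gives $m(Sx)=m(x)=n_*$. In that case (d) follows from $u^2\ge R^2-C\log\ell$ and $T(u)^2\le R^2+30\log\ell$. ∎

Fix an $N^{-10}$-net, of polynomial size, of the centered ball of radius $\ell^3$. For a net point $z$, define $\Theta_z=\{\theta:n(\langle\theta,z\rangle)\ge n_*/2\}$ and
$$
\Pi_{z,\theta}=\bigl\{n(\langle\theta,z\rangle)\langle\theta,X^i-z\rangle:\ m(z)\|X^i-z\|>\ell^{30}\bigr\}\cap[-\ell^6,\ell^6].
$$

**Lemma S5.** *There is a set of good clouds, of probability $1-O(\ell^{-4})$, with the following properties.*

*(a) $\mathbb P(\mathcal R^c\mid X)\le\ell^{-8}$ and $\mathbb E[\log^2L\mid X]\le\ell^6$.*

*(b) All particles have norm at most $2R$, and at most $n_*^2$ of them satisfy $n(\|X^i\|)\le4n_*$. For every $x$, at most two satisfy $D_i\le2\ell^{30}$.*

*(c) For every net point $z$ and $v\ge\ell^{-6}$, the set of $\theta\in\Theta_z$ for which $\Pi_{z,\theta}$ meets $[-v,v]$ has measure at most $5v$.*

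*(d) Take any sequence of good clouds and net points such that the measure of $\Theta_z$ tends to one. With only $\theta$ random, $(\theta,\Pi_{z,\theta})$ converges in law to a uniform direction and an independent unit Poisson process. If $v_N\to\infty$, the counts in $[0,v]$ and $[-v,0]$ are $(1+o_{\mathbb P}(1))v$, uniformly in $v\in[v_N,\ell^6]$.*

*Proof.* Markov's inequality gives (a). The first claim of (b) is a Gaussian tail bound, and the expected count in the second is $O(R^dn_*)$. For the third, $m$ is essentially constant at the distances involved and bounds the intensity of the particles. The expected number of offending triples is thus at most
$$
C\int_{\|y\|\le2R}m(y)^3\bigl(\ell^{30}/m(y)\bigr)^{2d}dy\le CR^d\ell^{60d}/n_* .
$$

For (c) and (d), let $Z=\int_{\Theta_z}\Psi(\theta,\Pi_{z,\theta})\,d\theta$, where $\Psi$ takes values in $[0,1]$. For fixed $\theta\in\Theta_z$, the law of $\Pi_{z,\theta}$ is within total variation distance
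$$
O\bigl(\ell^{30d}/n_*+R\ell^{12}/n_*+\ell^{12}/N\bigr)=o(\ell^{-7})
$$
of the unit Poisson process on the window. The three terms account for the excluded ball, the variation of the intensity, and the Poisson approximation.

Deleting particle $i$ changes $Z$ by at most $w(X^i)$, the measure of the directions in $\Theta_z$ for which it contributes a point. We have $w\le C\ell^{-24}$ and $N\mathbb Ew(X^1)\le3\ell^6$. The Doob martingale of $Z$ therefore has increments bounded by $A=C\ell^{-24}$ and total conditional variance at most $v=C\ell^{-18}$. The inequality of Freedman (1975),
$$
\mathbb P(|Z-\mathbb EZ|\ge t)\le2e^{-t^2/(2v+2At)},
$$
gives probability at most $2e^{-\ell^4/C}$ for $t=\ell^{-7}$.

We may therefore require $Z$ to be within $\ell^{-6}$ of its Poisson value, for all net points and any prescribed family of at most $N$ tests $\Psi$. We use:

- the events of meeting $[-2^{-i},2^{-i}]$, for integers $0\le i\le\ell$;
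- the first $\lfloor\ell\rfloor$ members of a countable convergence-determining family;
- the events that a count in (d) has relative error above $1/i$ for some $v\in[i',\ell^6]$, for positive integers $i,i'\le\ell$.

These give (c) and (d). ∎

We also need to control close pairs of particles. Let $\delta(X)$ be the minimum of $1$ and of
$$
(1+\|X^i\|)^d\,n(\|X^i\|)\,\|X^i-X^{i'}\|
$$
over pairs $i\ne i'$ with $\|X^i\|\le2R$ and $\|X^i-X^{i'}\|\le1/\ell$. Counting pairs and using $\min(1,r)^d\le r^2$ gives
$$
\mathbb P(\delta(X)<t)\le Ct^2\int(1+\|y\|)^{-2d}dy .
$$
Thus $B(X)=1+\log(1/\delta(X))$ satisfies $\mathbb EB^2\le C$.

### S3.3. Repulsion from a training particle

We first study the limiting model. Let $\Xi$ and $\widetilde\Xi$ be the linear interpolations of the partial sums of two independent sequences $(\xi_i),(\tilde\xi_i)$ of standard exponential variables. Set
$$
A_v=\Xi(\widetilde\Xi^{-1}(v))/v,\qquad A_0=\xi_1/\tilde\xi_1,\qquad A_\infty=1,\qquad\rho_v=(s^2+c^2A_v^2)^{1/2}.
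$$
Here $c,s$ come from an independent uniform $\theta$ and a unit vector $e$. The variable $\rho_v$ models the factor by which the distance to a particle changes when the scaled projected distance is $v$.

**Lemma S6.** *For every $\tau>0$, there are $C_0\ge1$ and a nonincreasing smooth function $g:(0,\infty)\to[0,\infty)$ with the following properties.*

*(a) $g(D)\ge\log(1/D)$, and $g$ vanishes for large $D$. The function $Dg'(D)$ is bounded and tends to $-C_0$ as $D\to0$.*

*(b) $\mathbb E\bigl(1-C_0\mathbb E[\log\rho_0\mid\theta]\bigr)_+\le\tau$.*

*(c) For all $x$, $e$ and $D>0$, with $U=D|c|\exp\bigl((\|x\|^2-u^2)/2\bigr)$,*
$$
\mathbb Eg(D\rho_U)-g(D)+\mathbb Ee^{-U}\le\tau .
$$

*Proof.* The integer part of $\widetilde\Xi^{-1}(v)$ is Poisson with mean $v$. Its fractional part has second moment at most $v+v^2\int_v^\infty t^{-2}dt=2v$. The mean $f(v)$ of the fractional part has a positive lower bound on each compact subset of $(0,\infty)$. Conditioning on $\widetilde\Xi$ gives
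$$
\mathbb EA_v=1+f(v)/v,\qquad\mathbb E(A_v-1)^2\le9/v.\tag{S4}
$$

For $v\le1$, $A_v$ is at most the largest $\xi_i/\tilde\xi_i$ with $i\le1+\widetilde\Xi^{-1}(1)$. Together with (S4) and $\rho_v\ge s$, this gives
$$
\sup_v\mathbb E[\log^2\rho_v\mid\theta]\le C(1+\log^2s).
$$
Hence $\kappa(\theta,v)=\mathbb E[\log\rho_v\mid\theta]$ is continuous at $v=0$ and tends to zero as $v\to\infty$. By strict concavity of the logarithm, $\kappa(\theta,0)>c^2\mathbb E\log A_0=0$ for almost every $\theta$.

Choose $C_0$ so that (b) holds with $\tau/8$. Then choose $K$ so that
$$
\mathbb E\sup_{v\notin[1/K,K]}\bigl(e^{-v}-C_0\kappa(\theta,v)\bigr)_+\le\tau/4 .
$$
With $p=\mathbb P(1/K\le U\le K)$, we obtain
$$
\mathbb Ee^{-U}-C_0\mathbb E\log\rho_U\le\tau/4+C\sqrt p .
$$

As $\|x\|\to\infty$, $p\to0$ uniformly in $D$ and $e$. Indeed, when $|c|$ is bounded below, the event confines $u^2/\|x\|^2$ to an interval of length $O(\|x\|^{-2})$. For bounded $x$, (S4) gives
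$$
G:=D\,\mathbb E[c^2(A_U-1)]=\mathbb E\bigl[|c|f(U)e^{-(\|x\|^2-u^2)/2}\bigr]\ge p^2/C,
$$
and $G\ge0$ for all $x$. Thus, for a large $C_1$ and all $x,e,D$,
$$
\mathbb Ee^{-U}-C_0\mathbb E\log\rho_U-C_1G\le\tau/2.\tag{S5}
$$

Choose $D_0\ge1$ with $\mathbb Ee^{-D_0|c|}\le\tau/4$. Let $\zeta$ be a smooth nonincreasing cutoff of compact support, equal to one on $[0,D_0]$, with $|t\zeta'(t)|\le\eta$. Define
$$
g(D)=\int_D^\infty\zeta(t)\,(C_0/t+C_1)\,dt .
$$
Then (a) holds.

Expand the $C_0$ term to second order in $\log\rho_U$. For the $C_1$ term, use $\rho_U\ge1+y$ with $y=c^2(A_U-1)$. Its Taylor remainder is at most $C_1\eta D\int_1^{1+y}\log t\,dt\le C_1\eta Dy^2$. By (S4) and $U\ge D|c|$, we have $\mathbb E[Dy^2]\le9$. Therefore
$$
\mathbb Eg(D\rho_U)-g(D)\le-\zeta(D)\bigl(C_0\mathbb E\log\rho_U+C_1G\bigr)+C\eta .
$$
Since $(1-\zeta(D))\mathbb Ee^{-U}\le\tau/4$, (S5) gives (c) for small $\eta$. ∎

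### S3.4. The drift inequality

Call $(X,x)$ *safe* if $\|x\|\le1.1R$ and $\operatorname{dist}(x,X)\ge N^{-2}$. For a subspace $E$ of dimension $j<d$, let $\beta$ be the squared norm of the projection of $\theta$ on $E$. The matrix $DS(x)$ multiplies volumes in $E$ by
$$
J=\bigl(1-\beta+\beta\,T'(u)^2\bigr)^{1/2}.
$$
Let $D_{(1)},D_{(2)}$ be the two smallest $D_i$. A superscript $+$ denotes the value after the step.

**Proposition S1.** *For every $\varepsilon>0$, there are $\omega\ge1$ and a function $g$ from Lemma S6 such that*
$$
V(X,x)=\|x\|^2/\sqrt R+\omega\bigl(g(D_{(1)})+g(D_{(2)})\bigr)
$$
*has the following property for all large $N$. There is $b\ge0$ with $\int b\,d\gamma^{\otimes N}\le\varepsilon$ such that, for every cloud $X$, every $x\notin X$ and every $E$,*
$$
|\mathbb E\log J-\chi_{d,j}|+\mathbf 1\{(X,x)\text{ is not safe}\}+\mathbb EV^+-V\le b(X).\tag{S6}
$$
*Moreover, $\mathbb E\log^2J\le C(d)$ when $X\sim\gamma^{\otimes N}$ and $(x,E)$ is any function of the past.*

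*Proof.* Fix $\eta>0$. The constant $\omega=\omega(d,\eta)$ is chosen in step (5), and $g$ corresponds to $\tau=\eta/\omega$. Let $c_i,s_i$ refer to the direction of $x-X^i$.

**(1) Reduction.** Since $S$ preserves components orthogonal to $\theta$,
$$
s_i/N\le D_i^+/D_i\le NL,\qquad\sqrt{1-\beta}\le J\le L,\qquad\|Sx\|^2\le\|x\|^2-u^2+\max_iq_i^2.\tag{S7}
$$
Thus $|\log J|$ and $V^+-V$ are bounded above by a variable of conditional $L^2$ norm $O(\ell+\mathbb E[\log^2L\mid X]^{1/2})$. On bad clouds, take $b$ to be a multiple of this bound. It contributes $O(1/\ell)$ to the mean of $b$.

On good clouds, take $b=\eta B^2+3\eta$, whose mean is at most $C\eta$. By Lemma S5(a), $\mathcal R^c$ contributes at most $o(1)$ to (S6), so we work on $\mathcal R$. If $\|x\|>\ell^3$, the left side of (S6) is negative, because $\mathbb Eu^2=\|x\|^2/d$.

It remains to consider a sequence $N\to\infty$ of good clouds, points $\|x\|\le\ell^3$ and subspaces. We show that, along a subsequence, the left side is at most $\eta B^2+2\eta+o(1)$. This proves (S6) by contradiction.

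Let $z$ be the net point nearest to $x$, and let $I=\{i:m(z)\|X^i-z\|\le\ell^{30}\}$. Then $|I|\le2$, and $D_i\ge\ell^{30}/2$ for $i\notin I$. Replacing $z$ by $x$ moves the points of $\Pi_{z,\theta}$ by $O(N^{-8})$.

**(2) Second moments.** In a bulk direction, write $T'(u)=G^+/G$, where $G$ and $G^+$ are the lengths of the old and new gaps, multiplied by $n(u)$. Uniform spacings have mean $1/(N+1)$, so $G^+$ has bounded mean on $\mathcal R$, by Lemma S4(a).

If an endpoint of the old gap comes from a particle outside $I$, then Lemma S5(c) and $G\ge N^{-3}$ bound $\log^+(1/G)$ in $L^2$. Otherwise both endpoints come from $I$, and
$$
G\ge C^{-1}\delta(X)\,|\tilde c|\,e^{\|x\|^2\tilde s^2/2}(1+\|x\|)^{-d}\ge C^{-1}\delta(X)\,|\tilde c|\,\tilde s^{\,d}.
$$
Here $\tilde c$ refers to the direction joining the two particles, and $\tilde s$ to the direction of $x$. Consequently,
$$
\mathbb E[\log^2J;\ \text{bulk},\ \mathcal R\mid X]\le C(d)B^2.\tag{S8}
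$$

Edge directions with $|u|<R+1$ have $|u|\in[R-1,R+1]$. They have probability $O(R^{-1/2})$, and $\log^+T'(u)\le C\log\ell$ on them. For $|u|\ge R+1$, the slope is zero.

These bounds also prove the last claim of the proposition, once two cases are added. If $\|x\|>\ell^3$, the slope is nonzero with probability $O(R/\ell^3)$, and $\log L\le4\ell$ on $\mathcal R$. Bad clouds and $\mathcal R^c$ contribute $O(1)$, since $\|\log L\|_{L^4}=O(\ell)$.

**(3) Distant particles and edge directions.** Let $i\notin I$. In a bulk direction, Lemma S4(b,c) and monotonicity of $T$ give $D_i^+\ge\ell^{30}/5$, so $g(D_i^+)=0$.

In an edge direction, $g(D_i^+)>0$ forces $n(T(\langle\theta,X^i\rangle))\le2n_*$. By Lemma S4(a), this implies $n(\|X^i\|)\le4n_*$. There are at most $n_*^2$ such particles, and each has $D_i^+\ge s_i$. Their contribution to $V^+$ therefore has $L^2$ norm $O(\log\ell)$.

Let $p$ be the probability of an edge direction, and let $p_0=\mathbb P(|u|\ge R+1)$. Then $p\le p_0+CR^{-1/2}$. Add the contribution just estimated, the edge part of $\mathbb E|\log J|$, and the drift of $\|x\|^2/\sqrt R$. By Lemma S4(d), the sum is at most
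$$
C\sqrt p\,\log\ell-\sqrt R\,p_0+o(1)\le-\tfrac12\sqrt R\,p_0+o(1).
$$
The remaining terms of (S6) are bounded above by $O(B)$. We are therefore done unless $B$ and $\sqrt R\,p_0$ are bounded. We may thus assume that $B$ converges, that $p\to0$, and hence that $\|x\|\le1.1R$. In particular, Lemma S5(d) applies.

**(4) Nearby particles.** Fix $i\in I$. Along a subsequence, $D_i\to D\in[0,\infty]$, the direction of $x-X^i$ converges, and $x$ either converges or tends to infinity. We may also assume that
$$
n(u)\,|\langle\theta,x-X^i\rangle|\longrightarrow U_i(\theta)\in[0,\infty]\quad\text{for almost every }\theta .
$$
Indeed, the logarithm of the left side has the form $\alpha_N+\log|c_i|-u^2/2$, with $\alpha_N$ independent of $\theta$. If $\|x\|\to\infty$, take limits of $x/\|x\|$ and $\alpha_N/\|x\|^2$; this also shows that $U_i\in\{0,\infty\}$ almost everywhere in that case. In all cases, $U_i\ge D|c_i|$.

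Let $A$ be the secant slope of $T$ between $u$ and $\langle\theta,X^i\rangle$. By Lemma S4(c),
$$
D_i^+/D_i=(1+o(1))(s_i^2+c_i^2A^2)^{1/2}.
$$
We claim that, jointly with $\theta$, $A$ is asymptotically stochastically at least $A_{U_i}$.

The mini-batch is independent of $(X,\theta)$. By the exponential representation of uniform spacings and Lemma S4(a), the nearby new gaps, scaled by $n(u)$, are independent exponential variables up to a factor $1+o_{\mathbb P}(1)$. The old points outside $I$ converge to a Poisson process. The other point of $I$, if there is one, can only increase the interpolated rank difference between $\langle\theta,X^i\rangle$ and $u$, and hence can only increase $A$.

This proves the claim where $U_i<\infty$. Where $U_i=\infty$, use the law of large numbers and the counts in Lemma S5(d) for scaled distances up to $\ell^5$, and Lemma S4(b) beyond.

Since $g(D_i^+)-g(D_i)\le C(1+\log(1/s_i))$, the reverse Fatou lemma gives
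$$
\limsup\mathbb E[g(D_i^+)-g(D_i)]\le\tau-\mathbb Ee^{-U_i}.\tag{S9}
$$
There are three cases to check.

- If $D=0$, then $U_i\in\{0,\infty\}$, and Lemma S6(a,b) applies.
- If $0<D<\infty$ and $x$ converges, Lemma S6(c) applies.
- Otherwise $U_i=\infty$ almost everywhere, and the left side is nonpositive.

**(5) The Jacobian.** Put $p_1=\sum_{i\in I}\mathbb Ee^{-U_i}$. The Poisson gap containing the origin has length $\xi_1+\xi_2$, and a point of $I$ falls in it with limiting probability at most $p_1$. Outside that event, $(\theta,T'(u))$ agrees with a pair converging in law to $(\theta,a)$, with independent components. By (S8) and Cauchy–Schwarz,
$$
|\mathbb E[\log J;\ \text{bulk},\ \mathcal R]-\chi_{d,j}|\le C_2B\sqrt{p_1}+o(1)\le\eta B^2+C_2^2p_1/\eta+o(1),
$$
where $C_2$ depends only on $d$.

If $\operatorname{dist}(x,X)<N^{-2}$ along a subsequence, then some $U_i$ vanishes and $p_1\ge1$. So the indicator in (S6) is eventually at most $p_1$. Take $\omega=1+C_2^2/\eta$ and add $\omega$ times (S9) for each $i\in I$. The total is at most $\eta B^2+2\eta+o(1)$, as required. ∎

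### S3.5. Conclusion of the proof

For $x\sim\gamma$, we have $\mathbb EV(X_0,x)\le d/\sqrt R+O(n_*^{1-d})=o(1)$, since $g(\|\cdot\|)$ is integrable on $\mathbb R^d$.

Fix a $j$-dimensional subspace $E$. Apply (S6) at time $i$ to $D\Phi_i(x)E$, which almost surely has dimension $j$. Sum over $i<k$, and use the second-moment bound for the martingale part. This gives
$$
\mathbb E\Bigl|\frac1k\sum_{i<k}\log J_i-\chi_{d,j}\Bigr|\le\varepsilon+o(1)+\frac C{\sqrt k}.
$$
Up to a constant factor, $\sigma_{k,1}\cdots\sigma_{k,j}$ is the maximum of $\prod_{i<k}J_i$ over the coordinate subspaces $E$. Since $\varepsilon$ is arbitrary, Lemmas S2 and S3 complete the proof. ∎

## S4. Proof of Theorem 3

Write $\chi=\chi_{d,1}$ and $V_k=V(X_k,x_k)$, and let $\mathbb E_k$ denote expectation given the past at time $k$. Fix a small $\varepsilon$ depending on $d$, and take $N$ large enough for Proposition S1.

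By (S7), $\mathbb E\|x_k\|^4$ is bounded in $k$. The same inequalities show that $V_{k+1}-V_k$ and $\log J_k$ are bounded in $L^2$. Sum (S6), and apply the ergodic theorem and the martingale law of large numbers. For any adapted choice of lines, almost surely
$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}\Bigl(|\mathbb E_k\log J_k-\chi|+\mathbf 1\{(X_k,x_k)\text{ is not safe}\}\Bigr)\le\varepsilon.\tag{S10}
$$

### S4.1. Dimensions two to five

Take $\varepsilon$ with $\chi+3\varepsilon<0$. We proceed in three steps.

**(1) Local stability.** For a unit vector $e$, (S6) gives
$$
\log\|D\Phi_K(x)e\|+V_K\le V_0+K\chi+\sum_{k<K}b(X_k)+M_K,
$$
where $M$ is a martingale. By (S7), its $k$-th increment has second moment, given $X_0$, at most $C(1+\mathbb E[\log^2L_{k-1}\mid X_0])$. Here $C$ may depend on $N$, but is uniform in $e$ and in bounded $x$. For almost every $X_0$, these bounds are summable against $k^{-2}$.

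The Hájek–Rényi inequality states that
$$
\mathbb P(\exists K:M_K\ge t+\varepsilon K)\le\sum_{k\ge1}\frac{\mathbb E(M_k-M_{k-1})^2}{(t+\varepsilon k)^2}.
$$
Applied conditionally on $X_0$, it makes $\sup_K(M_K-\varepsilon K)$ uniformly tight. The ergodic theorem shows that $\sum_{k<K}b(X_k)-2\varepsilon K$ is almost surely bounded above.

Since $V_K\ge\max\{0,\log(1/r_K)-\ell\}$, the derivative tends to zero, and $\sum_K\|D\Phi_K(x)e\|/r_K$ is uniformly tight. By Lemma S1(a), for almost every cloud $X$, we have $H(X,x,x')\to1$ as $x'\to x$, locally uniformly in $x\notin X$.

This convergence is in fact uniform on every compact set of pairs $(X,x)$. To see this, run $d$ steps from such a set. The variables $\|x_d\|$ and $1/r_d$, and the Lipschitz constants of these steps, are uniformly tight, because each distance is multiplied by at least the corresponding $s$. The laws of $X_d$ are uniformly absolutely continuous by Lemma S2. Egorov's theorem now gives the claim.

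**(2) Recurrence.** With probability tending to one, every unit ball centered within $0.95R$ of the origin contains a particle. Choose a compact set $\mathcal K$ of such clouds, with probability at least $1/2$.

By (S10), the compact set of states with $X\in\mathcal K$ and both points safe is almost surely visited infinitely often. For these clouds, $t_2<-0.9R$ and $t_{N-1}>0.9R$ in every direction.

**(3) Accessibility.** Fix such a state with $x\ne x'$; step (1) already covers $x=x'$. For every small $\delta$, we construct steps after which $\|x-x'\|=O(\delta)$, while $(X,x)$ lies in a compact set independent of $\delta$. All directions are chosen without ties between particles.

*First, remove all particles from the line through $x$ and $x'$.* Choose a particle off this line and within $0.1R$ of the origin. Choose a generic $\theta$ for which its projection $t_r$ lies strictly between $u=\langle\theta,x\rangle$ and $u'=\langle\theta,x'\rangle$. Then $1<r<N$.

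Suppose that the particle of rank $i$ is on the line after the step. The components orthogonal to $\theta$ do not change, and they determine a number $\alpha\notin\{0,1\}$ with
$$
q_i=(1-\alpha)T(u)+\alpha T(u').
$$
The right side has nonzero coefficients at an index below $r$ and at an index above $r$. So this linear equation in $q$ is nontrivial, and a generic $q$ close to $(t_i)$ avoids all such equations. The cloud barely moves, and both points stay within $1.11R$ of the origin.

*Second, place particles on both sides of the line.* Since $1.11/\sqrt2<0.8$, there is $\theta$, not parallel to $x'-x$, with $|u|,|u'|<0.8R$. Move only the two extreme particles far outwards along $\theta$. The points $x,x'$ stay fixed.

There is now a hyperplane that contains $x$ and $x'$, contains no particle, and splits the cloud into two nonempty groups. Let $\theta_0$ be its unit normal, and let $\alpha_0\in(0,1)$ be its relative position in the gap between the groups. Put $e=(x'-x)/\|x'-x\|$.

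*Third, contract the pair.* In the remaining steps, the lower group stays fixed and the upper group is translated. A point at relative position $\alpha$ in the gap moves by $\alpha$ times the translation.

- Translate by $\delta^{-2}\theta_1$. Take $\theta_1$ within $\delta^2$ of $\theta_0$, and so close that both relative positions are $\alpha_0+O(\delta^3)$. Then $x'-x$ changes by $O(\delta)$.
- Take $\theta_2$ within $\delta^2$ of $\delta\theta_0+\sqrt{1-\delta^2}\,e$. The gap has width $\delta^{-1}+O(1)$ and contains both points at relative positions $\alpha_0+O(\delta)$. Reduce its width to one. The slope and the angle between $\theta_2$ and $e$ are both $O(\delta)$, so now $\|x'-x\|=O(\delta)$.
- The total translation $v$ has norm $(1+o(1))\delta^{-2}$ as $\delta\to0$, and $x=\alpha_0v+O(1)$. Take $\theta_3$ within $\delta^2$ of $v/\|v\|$, and reduce the gap to width one. This step is $1$-Lipschitz.

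All points are now bounded independently of $\delta$. Each group has kept its shape, and the groups are at distance at least one from each other. The point $x$ is at distance at least $\frac12\min(\alpha_0,1-\alpha_0)$ from the cloud. This completes the construction.

The steps are continuous away from ties, and $(\theta,q)$ has full support. With step (1), this shows that $H$ has a positive lower bound near the initial state. By Lemma S1(b), the trajectories merge almost surely. After the last time a wall meets their segment, their difference follows the linearized dynamics, so (S10) gives exponential decay. ∎

### S4.2. Dimensions six and above

Let $x\ne x'$. Put $\Delta_k=x_k'-x_k$ and $Y_k=\log(\|\Delta_{k+1}\|/\|\Delta_k\|)$, and define $J_k$ using the line spanned by $\Delta_k$. Both $Y_k$ and $\log J_k$ lie between $\log s$ and $\log L_k$. In particular, $\mathbb E_kY_k\ge-C_3$, where $C_3$ depends only on $d$.

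Choose a compact set $\mathcal K$ of clouds with probability at least $1-\varepsilon$. Suppose that $X_k\in\mathcal K$, that $(X_k,x_k)$ is safe, and that $\|\Delta_k\|\le\delta$. Then $Y_k=\log J_k$ except with conditional probability $O(N^3\delta)$, and both variables have uniformly bounded conditional second moments. For small $\delta\le1$, their conditional means differ by at most $\varepsilon$. Hence, at all times,
$$
\mathbb E_kY_k\ge\chi-\varepsilon-|\mathbb E_k\log J_k-\chi|-(\chi+C_3)\,\mathbf 1\{X_k\notin\mathcal K,\text{ or }(X_k,x_k)\text{ is not safe, or }\|\Delta_k\|>\delta\}.
$$

Since $\Delta_K$ is bounded in $L^2$, almost surely $\limsup_KK^{-1}\sum_{k<K}Y_k\le0$. Let $f_*$ be the lower density of $\{k:\|\Delta_k\|>\delta\}$. The martingale law of large numbers, the ergodic theorem and (S10) give
$$
0\ge\chi-2\varepsilon-(\chi+C_3)(2\varepsilon+f_*).
$$
For small $\varepsilon$, this yields $f_*\ge f:=\chi/(2\chi+2C_3)$.

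By Fubini's theorem and Fatou's lemma, the Cesàro means of the integral defining collapse almost surely have lower limit at least $f\delta$. ∎

## S5. Proof of Corollary 1

By Fubini's theorem, almost surely the translates of $\mu_k$ by $-\Phi_k(0)$ converge weakly to $\delta_0$. Fix $\theta$, and let $Q_k$ and $Q$ be the quantile functions of the projections of $\mu_k$ and $\nu$. Then $Q_k(v)-Q_k(w)\to0$ for all $v,w\in(0,1)$. Moreover,
$$
\int_0^1(Q_k-Q)^2\ge\frac12\iint\bigl(Q_k(v)-Q_k(w)-Q(v)+Q(w)\bigr)^2dv\,dw .
$$
Fatou's lemma in $(v,w,\theta)$ gives the first bound.

For the second bound, use the same random variables for all $\lambda$. At $\lambda=0$ there are almost surely no ties, so for fixed $k$ the replayed position is continuous at $\lambda=0$. Thus $\mu_k^\lambda\to\mu_k$ weakly, almost surely. By lower semicontinuity and Fatou's lemma,
$$
\liminf_{\lambda\downarrow0}\mathbb E\,\mathcal{SW}_2^2(\mu_k^\lambda,\nu)\ge\mathbb E\,\mathcal{SW}_2^2(\mu_k,\nu).
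$$
Now let $k\to\infty$ and use the first bound.

For the last bound, take $j=\lceil d/3\rceil<d$, so that $\chi_{d,j}<0$. Define
$$
A_k=\{x:\|x\|\le\sqrt k,\ |\det D\Phi_k(x)|\le e^{k\chi_{d,j}/2}\}.
$$
We have $|\det D\Phi_k|\le(\sigma_{k,1}\cdots\sigma_{k,j})^{d/j}$. Theorem 2 and Markov's inequality therefore give $\mathbb E\gamma(A_k)\ge1-C(k^{-1/2}+\varepsilon_N)$.

The map $\Phi_k$ is piecewise affine, so $\gamma(\Phi_k(A_k))\le Ck^{d/2}e^{k\chi_{d,j}/2}$. On the other hand, $\mu_k(\Phi_k(A_k))\ge\gamma(A_k)$. Subtracting these two bounds proves the claim. ∎
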